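# Hidden Symmetries of Gaussian LoRA: Rigidity, a Rank-Three Threshold, and the Limits of Matrix Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix balancing lowers the PAC-Bayes complexity of a Gaussian LoRA posterior by minimizing its KL divergence over the gauge $(B,A)\mapsto(BR,R^{-1}A)$. We ask whether other Gaussians induce the same law of $BA$, and whether they can be cheaper. For mean-field posteriors there are none: the product law determines the gauge orbit, even among fully correlated competitors. From rank three on, however, one rank-one term in the covariance can make the balanced KL exponentially larger than that of another Gaussian with identical predictions. For wide layers we characterize all such coincidences. Two Gaussians have the same product law exactly when, in suitable gauges, $(BB^\top,BA,A^\top A)$ has the same law under both. In these layers balancing is optimal for almost every posterior, and for every posterior of rank two. At any fixed rank it loses only a factor $1+o(1)$ when the best Gaussian KL is small relative to the width $w$. When that KL is at most $\kappa w$ with $\kappa$ large, the worst balanced KL is $w\exp(\Theta(\kappa))$.

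## 1 Introduction

The risk of a stochastic low-rank adapter (Hu et al., 2022) depends only on the law of the product $BA$, while its PAC-Bayes complexity is computed from the law of the factors. Any Gaussian with the correct product law can therefore be used to certify the same predictor. We study three questions: which Gaussians share a product law, when the product law determines the balanced KL, and how much can be saved when it does not.

Mondal and Shihab (2026) minimize the KL in closed form over the $GL(r)$ orbit of a Gaussian posterior, building on the rescaling method of Rouchouse et al. (2025). This group accounts for every full-rank factorization of a single matrix. It need not account for every Gaussian factorization of a random matrix, because a gauge that varies with the draw can carry one Gaussian to another. We call this a *hidden symmetry* when no constant gauge does the same.

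We make three contributions:

- **Rigidity of mean-field posteriors.** Isotropic, diagonal, and matrix-normal posteriors have no hidden symmetries, whatever their means. Balancing gives their best Gaussian accounting (Section 3).
- **An exponential gap from rank three on.** For an explicit diagonal-plus-rank-one posterior, the balanced KL is of order at least $wt$, while an equivalent Gaussian costs $O(w\log t)$ (Section 4).
- **A characterization for wide layers.** Every hidden symmetry arises from a compact subgroup of the gauge. It follows that rank three is the exact threshold and that the exponential rate is sharp (Section 5).

## 2 The stochastic predictor and its Gaussian representations

Let $z=(B,A)$ with $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$. Write $w=m+n$ and $d=wr$. All posteriors are nonsingular Gaussians $Q=\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, with arbitrary correlations. The prior is $P=\mathcal N(0,I_d)$; any other fixed isotropic width reduces to this one by scaling.

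For $R\in GL(r)$, put $T_R(B,A)=(BR,R^{-1}A)$ and $Q_R=(T_R)_\#Q$. We write $Q\sim Q'$ when $BA$ has the same law under both. Equivalent posteriors have the same empirical and population risks for every surrounding network and every loss. Define

$$
K_{\rm bal}(Q)=\inf_{R}\operatorname{KL}(Q_R\|P),\qquad
K_{\rm G}(Q)=\inf_{Q'\sim Q}\operatorname{KL}(Q'\|P).
$$

The first quantity is the matrix-gauge envelope of Mondal and Shihab. The second is the least Gaussian cost of the same product law, so $K_{\rm G}\le K_{\rm bal}$.

We call $Q$ *rigid* if every $Q'\sim Q$ equals some $Q_R$. Rigidity gives $K_{\rm G}=K_{\rm bal}$, and it gives the corresponding equality for any other prior.

We also use the stacked matrix

$$
Z=\begin{pmatrix}B\\A^\top\end{pmatrix}\in\mathbb R^{w\times r}.
$$

Its Gram matrix $ZZ^\top$ has blocks $BB^\top$, $BA$, and $A^\top A$. An orthogonal gauge acts by $Z\mapsto ZO$, and $ZZ^\top$ determines $Z$ up to this action.

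## 3 Which posteriors are determined by their product law?

Call $Q$ *mean-field* if its coordinates become independent after a gauge and invertible changes of basis in $\mathbb R^m$ and $\mathbb R^n$. This class contains all diagonal covariances. It also contains independent matrix-normal factors, because one gauge diagonalizes both of their $r\times r$ covariance factors.

**Theorem 1 (Mean-field rigidity).** *Suppose $m,n\ge2$ and $r<\max(m,n)$. Every mean-field Gaussian is rigid. If $r=1$, every Gaussian is rigid.*

Nothing is assumed about the competing Gaussian or the rank of the mean. The product law reveals certain covariance determinants, and these force the competitor to inherit the independence structure. Appendix A gives the proof.

The rank condition cannot simply be dropped. Let $m=n=r$, and let $G_1,G_2$ be independent standard Gaussian matrices. Formula (7) below shows that $(I+G_1)G_2$ and $G_1(I+G_2)$ have the same law. No gauge relates their means.

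## 4 Reducing KL beyond the gauge orbit

Rigidity can fail as soon as the covariance has one correlated direction.

**Theorem 2 (Exponential gap).** *For all $m,n\ge1$, $r\ge3$, and $t\ge1$, there is a Gaussian $Q$ with diagonal-plus-rank-one covariance such that*

$$
\frac{K_{\rm G}(Q)}{w}\le3\log t+\frac52,\qquad
\frac{K_{\rm bal}(Q)}{w}\ge\frac{t}{\sqrt2}-\frac r2. \tag{1}
$$

The construction uses two pairs of vectors that depend affinely on a scalar $y$:

$$
\begin{aligned}
b(y)&=(y,\,1,\,0),& a(y)&=(-1,\,y+1,\,0),\\
b'(y)&=(y,\,0,\,1),& a'(y)&=(0,\,y+1,\,1).
\end{aligned} \tag{2}
$$

Both pairs have squared lengths $y^2+1$ and $(y+1)^2+1$, and inner product $1$. An orthogonal map depending on $y$ therefore carries one pair to the other, and it preserves added isotropic noise.

In the primed pair, the first coordinate is large only in $b'$ and the second only in $a'$. A constant gauge shrinks both. No constant gauge can do this for the unprimed pair. Appendix B gives the estimates.

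For $r=4$ and $t=1000$, (1) gives $K_{\rm G}\le23.3\,w$ and $K_{\rm bal}\ge705\,w$. The two posteriors are coupled so that every sampled product agrees. The same Monte Carlo risk bound thus serves both, and any KL budget strictly between these values changes the certification decision.

## 5 Which hidden symmetries exist in a wide layer?

The construction above preserves the whole Gram matrix, although only one block affects predictions. In wide layers this is unavoidable. Set

$$
N_r=8r^5+4r^3,
$$

and call the layer *wide* if $r\le\min(m,n)$ and $\max(m,n)>N_r$. Integrals over compact groups use normalized Haar measure.

**Theorem 3 (Characterization of equal product laws).** *In a wide layer, the following are equivalent for any two Gaussians $Q,Q'$.*

1. *$Q\sim Q'$.*
2. *After replacing $Q'$ by a gauge image, there is a compact subgroup $H\subset GL(r)$ with*

$$
\int_HQ_h\,dh=\int_HQ'_h\,dh. \tag{3}
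$$

3. *After replacing each posterior by a gauge image, $ZZ^\top$ has the same law under both.*

The product law determines the integral of the density along each gauge orbit. Up to quadratic forms of bounded rank, this integral is a Laplace transform. Inverting it leaves only the gauges that preserve the log density modulo those forms, and in a wide layer they form a compact group. Appendix C gives the proof, and Appendix D derives the following consequences.

**Corollary 4 (Generic rigidity).** *In a wide layer, for Lebesgue-almost every covariance $\Sigma$, the Gaussian $\mathcal N(\mu,\Sigma)$ is rigid for every $\mu$.*

### 5.1 Rank two has hidden symmetries but no savings

**Theorem 5 (Rank two).** *Let $r=2$ and $m,n\ge2$. Nonrigid Gaussians exist. Nevertheless, if $\max(m,n)>288$, then $K_{\rm bal}(Q)=K_{\rm G}(Q)$ for every Gaussian $Q$.*

Theorems 1, 2, and 5 separate three regimes in wide layers with $m,n\ge2$. At rank one, the product law determines the gauge orbit. At rank two, it determines the balanced KL but not always the orbit. From rank three on, it need not determine either.

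### 5.2 The largest possible saving

**Theorem 6 (Envelope of the saving).** *In a wide layer, let*

$$
k=K_{\rm G}(Q),\qquad x=\frac{k}{\max(m,n)-N_r},\qquad \varepsilon=e^{4x+4\sqrt x}-1.
$$

*Then*

$$
K_{\rm bal}(Q)\le k+\varepsilon(2k+d). \tag{4}
$$

*If $\varepsilon<1$, then also*

$$
\sqrt{K_{\rm bal}(Q)}\le\frac{(1+\varepsilon)\sqrt k+\varepsilon\sqrt{4rN_r}}{1-\varepsilon}. \tag{5}
$$

Fix $r$. If $w\to\infty$ and $k=o(w)$, then (5) gives

$$
K_{\rm bal}=\Big(1+O_r\big(\sqrt{(1+k)/w}\big)\Big)K_{\rm G}.
$$

For the opposite regime, suppose $3\le r\le\min(m,n)$ and $\max(m,n)\ge2N_r$, so that $x\le4k/w$. For $\kappa\ge5/2$, (1) and (4) give

$$
\frac{e^{(\kappa-5/2)/3}}{\sqrt2}-\frac r2
\;\le\;\sup_{Q:\,K_{\rm G}(Q)\le\kappa w}\frac{K_{\rm bal}(Q)}{w}
\;\le\;(2\kappa+r)\,e^{16\kappa+8\sqrt\kappa}. \tag{6}
$$

The worst-case loss from balancing therefore changes from negligible to exponential as the KL passes the scale of the layer width.

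## 6 Related work

Rouchouse et al. (2025) order four complexities for ReLU networks: the KL of an invariant lift, its stochastic-rescaling and deterministic-rescaling upper bounds, and the raw KL. They observe that draw-dependent rescaling generally leaves the Gaussian family. Mondal and Shihab (2026) solve the deterministic problem for the matrix gauge. We study the draw-dependent changes that remain Gaussian, whose KL is still explicit. Ferry et al. (2026) study the singular geometry of the deterministic map $(B,A)\mapsto BA$. Kuśmierczyk et al. (2026) use moments of the product law to select prior scales.

Recovering a polynomial map from the law of its Gaussian image is an older problem. Grünbaum (1975) gives inequivalent cubics with equal laws. Chen et al. (2023) recover quadratic maps whose coefficients are all randomly perturbed, a model that excludes matrix multiplication. Assaad (2026) identifies arbitrary scalar polynomials from moments of correlated copies, which a single product law does not supply.

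Our proofs borrow several ideas. Transform methods for mixtures of exponential families go back to Teicher (1961) and Barndorff-Nielsen (1965). Separating low-rank forms from independently varying ones follows the principle used by Green and Tao (2009) and Ananyan and Hochster (2012). The rank estimate in Appendix C.2 is the standard argument for locally linearly dependent operators (Amitsur, 1965; Brešar and Šemrl, 1999). Identity (2) is an instance of the nonuniqueness of sum-of-squares representations (Choi et al., 1995).

## 7 Limitations

The threshold $N_r$ is not optimized. It covers width-768 layers at rank two, but it exceeds practical widths at moderate ranks. Theorems 1 and 2 do not use it. The quantitative bounds concern one adapter and a fixed, centered isotropic prior. Singular posteriors, including those with a frozen factor, are excluded. Theorem 2 is a worst-case construction, and we make no empirical claim about trained adapters. We give no algorithm for computing $K_{\rm G}$ when it differs from $K_{\rm bal}$.

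## 8 Discussion and Conclusion

Matrix balancing exhausts the Gaussian changes that preserve the product law for mean-field posteriors and, in wide layers, for generic posteriors. For these families, a smaller KL requires a different product law, a different prior, or non-Gaussian accounting. The gauge does not suffice in general. Draw-dependent orthogonal maps produce new Gaussian representations at rank two, and from rank three on they can be combined with a gauge to reduce the KL exponentially.

## A Gaussian identities and mean-field proofs

### A.1 Quadratic statistics

For symmetric $J$ and small $t$, Gaussian integration gives

$$
\begin{gathered}
\mathbb E\,e^{tz^\top Jz/2}=\Delta_J(t)^{-1/2}e^{\Xi_J(t)/2},\\
\Delta_J(t)=\det(I-t\Sigma J),\qquad \Xi_J(t)=t\mu^\top J(I-t\Sigma J)^{-1}\mu.
\end{gathered} \tag{7}
$$

**Lemma 7.** *If $z^\top Jz$ has the same law under $Q$ and $Q'$, then $\Delta_J=\Delta'_J$ and $\Xi_J=\Xi'_J$. Consequently, a vector of quadratic forms with the same law under $Q$ and $Q'$ also has the same law under $\mathcal N(a\mu,b\Sigma)$ and $\mathcal N(a\mu',b\Sigma')$, for all $a\in\mathbb R$ and $b>0$.*

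*Proof.* By (7), the logarithmic derivative of $\Delta_J/\Delta'_J$ equals the derivative of the rational function $\Xi_J-\Xi'_J$. The former has a nonzero residue at every zero or pole of the ratio, whereas all residues of the latter vanish. The ratio is therefore constant, and it equals one at $t=0$. Equality of $\Xi_J$ and $\Xi'_J$ follows. For the last claim, scaling replaces these functions by $\Delta_J(bt)$ and $(a^2/b)\Xi_J(bt)$. Apply this to every linear combination of the forms. ∎

### A.2 Spectral bounds from KL

Let $\sigma_i$ be the eigenvalues of $\Sigma$, let $k=\operatorname{KL}(Q\|P)$, and put $\psi(\sigma)=\sigma-1-\log\sigma$. Then

$$
2k=\mathbb E\|z\|^2-d-\log\det\Sigma=\|\mu\|^2+\sum_i\psi(\sigma_i). \tag{8}
$$

Since $\sigma\le2\psi(\sigma)+2$,

$$
\mathbb E\|z\|^2\le4k+2d. \tag{9}
$$

Both $|\sigma-1|$ and $|\log\sigma|$ are at most $\psi+\sqrt{2\psi}$. For $\sigma\ge1$, this follows from $\psi(1+s+s^2/2)\ge s^2/2$ with $s=\sqrt{2\psi(\sigma)}$. For $\sigma\le1$, use $\psi\ge(1-\sigma)^2/2$ and $-\log\sigma=\psi+1-\sigma$. By Cauchy–Schwarz, every index set $\mathcal I$ of size at most $j$ satisfies

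$$
\sum_{i\in\mathcal I}\max\{|\sigma_i-1|,|\log\sigma_i|\}\le2k-\|\mu\|^2+2\sqrt{jk}. \tag{10}
$$

### A.3 Proof of Theorem 1

Changes of basis in $\mathbb R^m$ and $\mathbb R^n$ commute with gauges and act bijectively on products. We may therefore assume that $Q$ has independent coordinates.

Let $Q'\sim Q$. Lemma 7 applies to each form $\langle\Theta,BA\rangle=z^\top Jz/2$ with $\Theta\in\mathbb R^{m\times n}$. Write $\beta_i\in\mathbb R^r$ for the rows of $B$ and $\alpha_j\in\mathbb R^r$ for the columns of $A$.

**Independence.** For $\Theta=e_ie_j^\top$, the coefficient of $t^{2r}$ in $\Delta_J$ is $(-1)^r\det\operatorname{Cov}(\beta_i,\alpha_j)$. For $\Theta=e_ie_j^\top+e_{i'}e_{j'}^\top$ with $i\ne i'$ and $j\ne j'$, the coefficient of $t^{4r}$ is $\det\operatorname{Cov}(\beta_i,\alpha_j,\beta_{i'},\alpha_{j'})$.

Under $Q$, this determinant is the product of the determinants for the two pairs, so the same holds under $Q'$. Equality in Fischer's determinant inequality forces the cross-covariance of the two pairs to vanish. Since $m,n\ge2$, all the vectors $\beta_i,\alpha_j$ are independent under $Q'$.

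**Covariances.** Motzkin and Taussky (1952) show that two Hermitian matrices commute if the eigenvalues of their linear combinations are linear forms in the coefficients. Simultaneous diagonalization and unique factorization of the characteristic polynomial give the following consequence.

$(\ast)$ A linear family of real symmetric matrices that is isospectral to a linear family of diagonal matrices is conjugate to it by a single orthogonal matrix.

Put $X_i=\operatorname{Cov}\beta_i$, $Y_j=\operatorname{Cov}\alpha_j$, $X(x)=\sum x_iX_i$, and $Y(y)=\sum y_jY_j$. Gauge both posteriors so that $X_1=X'_1=I$, using a diagonal gauge for $Q$. Taking $\Theta=uv^\top$, with $x_i=u_i^2$ and $y_j=v_j^2$, gives

$$
\det\big(I-t^2X'(x)Y'(y)\big)=\det\big(I-t^2X(x)Y(y)\big). \tag{11}
$$

This polynomial identity extends to all real $x,y$. Setting $x=e_1$ and applying $(\ast)$, we may assume after an orthogonal gauge that $Y'_j=Y_j$ for all $j$.

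Choose a generic positive $y$, so that every $Y_j$ is a function of the diagonal matrix $Y_*=Y(y)$. By (11) and $(\ast)$, there is an orthogonal $O$ with

$$
Y_*^{1/2}X'(x)Y_*^{1/2}=O^\top Y_*^{1/2}X(x)Y_*^{1/2}O\quad\text{for all }x.
$$

Setting $x=e_1$ shows that $O$ commutes with $Y_*$, and hence with each $Y_j$. Thus $X'_i=O^\top X_iO$ and $Y'_j=O^\top Y_jO$. After one more gauge, $\Sigma'=\Sigma$.

**Means.** The columns of $Z$ are independent. Group them by their covariance $U_g\oplus V_g$, noting that $(U_g)_{11}=1$. Let $M_g,M'_g$ collect the mean columns in group $g$, and put $D_g=M'_gM_g'^\top-M_gM_g^\top$. Write $U[u]=u^\top Uu$. For $\Theta=uv^\top$, the identity $\Xi_J=\Xi'_J$ reads

$$
\sum_g\frac{2t\,u^\top D_g^{BA}v+t^2\big(V_g[v]\,D_g^{BB}[u]+U_g[u]\,D_g^{AA}[v]\big)}{1-t^2U_g[u]V_g[v]}=0.
$$

The normalization makes the polynomials $U_g[u]V_g[v]$ distinct. For generic $u,v$, the summands thus have distinct pairs of nonzero poles, and each numerator must vanish at its pair. Both of its coefficients therefore vanish. It follows that $D_g=c_g\big(U_g\oplus(-V_g)\big)$ for a scalar $c_g$.

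Each diagonal block of $D_g$ is a difference of positive semidefinite matrices of rank at most $r$. Such a difference cannot be definite in dimension greater than $r$, so $c_g=0$. Hence $M'_g=M_gO_g$ with $O_g$ orthogonal. The gauge $\bigoplus_gO_g$ preserves $\Sigma$ and maps $\mu$ to $\mu'$.

**Rank one.** When $r=1$, the mixed term of the log density of $Q$ has the form $-\langle\Theta,BA\rangle$. Multiply both densities by $e^{\langle\Theta,BA\rangle}$. The first becomes proportional to a Gaussian with independent factors, which is mean-field. The second has the same finite integral because $Q'\sim Q$, so it is also proportional to a nonsingular Gaussian.

The two normalized measures have equal product laws and are therefore related by a gauge. The multiplier is gauge invariant, so the same gauge relates $Q$ and $Q'$. ∎

## B Proof of the exponential gap

We first record a coupling. Let $\xi\sim\mathcal N(0,1)$, and let $G$ be an independent standard Gaussian matrix. Suppose that $Z_0(\xi)$ and $Z'_0(\xi)$ are affine in $\xi$ and have equal Gram matrices for every $\xi$. Choose a measurable orthogonal $O(\xi)$ with $Z'_0=Z_0O$. Then

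$$
(Z_0+\sigma G)\,O(\xi)=Z'_0+\sigma G', \tag{12}
$$

where $G'=GO(\xi)$ is standard Gaussian and independent of $\xi$. For $\sigma>0$, both $Z_0+\sigma G$ and $Z'_0+\sigma G'$ are nonsingular Gaussians, and their Gram matrices agree on every draw.

Now let $Z_0\in\mathbb R^{w\times3}$ have row $1$ equal to $\sqrt w\,b(t\xi)$, row $m+1$ equal to $\sqrt w\,a(t\xi)$, and all other rows zero. Define $Z'_0$ from $b',a'$ in the same way. Apply (12) with $\sigma=1/t$, and append the same $r-3$ independent standard Gaussian columns to both matrices. This defines $Q\sim Q'$, each with diagonal-plus-rank-one covariance.

**Upper bound.** Apply $R=\operatorname{diag}(1/t,t,1,\dots,1)$ to $Q'$. The two signal rows become $\sqrt w(\xi,0,1)$ and $\sqrt w(0,\xi+1/t,1)$, with total second moment at most $5w$.

In every row of $Z$, the first three noise variances are a permutation of $(t^{-4},1,t^{-2})$. The transformed posterior thus has $\mathbb E\|z\|^2\le d+5w$ and $\log\det\Sigma\ge-6w\log t$. By (8), its KL is at most $w(3\log t+5/2)$.

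**Lower bound.** Let $(B,A)$ and $(\widetilde B,\widetilde A)$ be independent draws from $Q$. Given $\xi$ and $\widetilde\xi$, the entry $(B\widetilde A)_{11}$ has mean

$$
w\,\langle b(t\xi),a(t\widetilde\xi)\rangle=w(1+t\widetilde\xi-t\xi).
$$

Hence $\mathbb E\|B\widetilde A\|_F^2\ge2w^2t^2$. For every $R$, the arithmetic–geometric mean inequality and independence give

$$
\mathbb E_{Q_R}\|z\|^2\ge2\sqrt{\mathbb E\|BR\|_F^2\;\mathbb E\|R^{-1}\widetilde A\|_F^2}\ge2\sqrt{\mathbb E\|B\widetilde A\|_F^2}\ge2\sqrt2\,wt.
$$

By (9), $\operatorname{KL}(Q_R\|P)\ge wt/\sqrt2-d/2$. This proves Theorem 2. ∎

## C Proof of the characterization

Statement 3 of Theorem 3 implies statement 1 because $BA$ is a block of $ZZ^\top$. Statement 2 implies statement 3 because every compact subgroup of $GL(r)$ is conjugate into $O(r)$.

It remains to derive statement 2 from statement 1. By transposition, assume $m\ge n$. Put $\Lambda=\Sigma^{-1}$. For $u,v\in\mathbb R^m$, define the $r\times r$ matrix $\Lambda(u,v)$ by

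$$
c^\top\Lambda(u,v)c'=\big\langle(uc^\top,0),\,\Lambda\,(vc'^\top,0)\big\rangle .
$$

We prove (3) together with two further properties.

- **(P1)** There is a subspace $F\subset\mathbb R^m$ with $\dim F\ge m-N_r$ such that $h\Lambda(u,v)h^\top=\Lambda(u,v)$ for all $h\in H$, $u\in F$, and $v\in\mathbb R^m$.
- **(P2)** In the gauge of (3), $\operatorname{rank}(\Sigma'-\Sigma)\le4rN_r$.

### C.1 Orbit integrals

Write the densities as $e^{-q}$ and $e^{-q'}$. Let $dR$ be Haar measure on the unimodular group $GL(r)$, and let $\chi(R)=|\det R|^{m-n}$ be the Jacobian of $T_R$. On the set $\mathcal V$ where both factors have rank $r$, define

$$
\mathcal O(z)=\int e^{-q(T_Rz)}\chi(R)\,dR,
$$

and define $\mathcal O'$ from $q'$. On compact subsets of $\mathcal V$ we have $\|T_Rz\|^2\ge c(\|R\|^2+\|R^{-1}\|^2)$ for some $c>0$. Both integrals are therefore finite and continuous.

For Borel $g\ge0$, a change of variables gives $\int g\,\mathcal O\,dz=\mathbb E_Q\bar g$, where $\bar g(z)=\int g(T_R^{-1}z)\,dR$. The function $\bar g$ is gauge invariant. The fibers of the product map on $\mathcal V$ are single orbits, so $\bar g$ is a Borel function of $BA$ there. Thus $Q\sim Q'$ implies

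$$
\mathcal O=\mathcal O'\quad\text{on }\mathcal V. \tag{13}
$$

### C.2 An invariant space of low-rank forms

Let $\mathcal W$ be the span of the constants and all polynomials $q\circ T_R$ and $q'\circ T_R$. It is finite dimensional and gauge invariant.

Write $b_k$ and $a_k$ for the columns of $B$ and $A^\top$. For $\phi\in\mathcal W$,

$$
\nabla_{b_k}\phi(z)=\sum_{l=1}^rM_lb_l+\sum_{l=1}^rC_la_l+v. \tag{14}
$$

Gauges only form linear combinations of columns. Hence:

- each $M_l$ lies in the span of the $2r^2$ blocks $\partial_{b_i}\partial_{b_j}$ of the Hessians of $q$ and $q'$;
- each $C_l$ lies in the span of their $2r^2$ blocks $\partial_{b_i}\partial_{a_j}$;
- $v$ lies in the span of their $2r$ gradients in the $b_i$ at zero.

Let $\mathcal L$ be the space of all affine maps of the form (14) with coefficients in these spans. It is invariant under precomposition with gauges, and $\dim\mathcal L\le D:=4r^3+2r$. Define $\widetilde{\mathcal L}$ in the same way from gradients in the $a_k$.

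Put $\mathcal L(z)=\{L(z):L\in\mathcal L\}$ and $\mathcal K_z=\{\phi\in\mathcal W:\nabla\phi(z)=0\}$. Let $\Omega\subset\mathcal V$ be the set where $\dim\mathcal K_z$ is minimal and both $\dim\mathcal L(z)$ and $\dim\widetilde{\mathcal L}(z)$ are maximal. This set is open, dense, and gauge invariant. Define

$$
\mathcal W_0=\sum_{z\in\Omega}\mathcal K_z .
$$

This subspace is gauge invariant and contains the constants.

Suppose $z\in\Omega$, $L\in\mathcal L$, and $L(z)=0$. Choose $L_i\in\mathcal L$ whose values at $z$ form a basis of $\mathcal L(z)$. For any $y$ and small $s\ne0$, maximality shows that the vectors $L_i(z+sy)$ form a basis of $\mathcal L(z+sy)$. Their span contains $L(z+sy)/s$, which is the linear part of $L$ applied to $y$. Letting $s\to0$ shows that this linear part has range in $\mathcal L(z)$, and so has rank at most $D$.

Every block $M_l$ or $C_l$ arising from an element of $\mathcal K_z$ therefore has rank at most $D$. The span of the $M$-blocks of $\mathcal W_0$ has a basis of at most $2r^2$ such matrices. Their ranges lie in one subspace of dimension at most $2r^2D=N_r$. Let $F$ be its orthogonal complement.

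The same count applies to the $C$-blocks and to the two kinds of block in $\widetilde{\mathcal L}$. Each of the four parts of a Hessian has $r$ block rows. Consequently,

$$
\operatorname{rank}\nabla^2\phi\le4rN_r\qquad(\phi\in\mathcal W_0). \tag{15}
$$

Now set

$$
H=\{h\in GL(r):q\circ T_h-q\in\mathcal W_0\}.
$$

This is a closed subgroup, and (P1) follows from the definition of $F$. Since $m>N_r$, there is a nonzero $u\in F$. The group $H$ preserves the positive definite matrix $\Lambda(u,u)$, so it is compact.

### C.3 Laplace inversion

Choose a basis $\phi_1,\dots,\phi_s$ of a complement of $\mathcal W_0$ in $\mathcal W$, and put $\Phi=(\phi_1,\dots,\phi_s)$. Fix $z_0\in\Omega$.

On $\Omega$, the gradients of the elements of $\mathcal W_0$ span a space of constant dimension $\dim\mathcal W_0-\dim\mathcal K_z$. Their joint level set through $z_0$ is therefore locally a manifold $\mathcal S$, whose normal space at $z_0$ consists of those gradients.

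The restriction $\Phi|_{\mathcal S}$ is a submersion at $z_0$. Otherwise, some nonzero combination $\phi$ of the $\phi_i$ would satisfy $\nabla\phi(z_0)=\nabla\phi_0(z_0)$ with $\phi_0\in\mathcal W_0$. This would give $\phi-\phi_0\in\mathcal K_{z_0}\subset\mathcal W_0$, a contradiction.

Define $\eta(R),\eta'(R)\in\mathbb R^s$ by

$$
q\circ T_R\equiv\eta(R)^\top\Phi,\qquad q'\circ T_R\equiv\eta'(R)^\top\Phi\pmod{\mathcal W_0}.
$$

For $z\in\mathcal S$,

$$
\mathcal O(z)=\int e^{-\eta(R)^\top(\Phi(z)-\Phi(z_0))}\,\nu(dR),\qquad \nu(dR)=e^{-q(T_Rz_0)}\chi(R)\,dR,
$$

and likewise with primes. The vector $\Phi(z)-\Phi(z_0)$ ranges over a neighborhood of zero. By (13) and uniqueness of Laplace transforms,

$$
\eta_\#\nu=\eta'_\#\nu'. \tag{16}
$$

These nonzero measures are carried by the $\sigma$-compact ranges of $\eta$ and $\eta'$, so the ranges intersect. We may thus replace $Q'$ by a gauge image for which $q'-q\in\mathcal W_0$. This leaves $\mathcal W$, $\Omega$, and $\mathcal W_0$ unchanged, so (16) still holds for every $z_0\in\Omega$, now with $\eta'=\eta$. Since $\Sigma'-\Sigma=\Sigma'(\Lambda-\Lambda')\Sigma$, (15) gives (P2).

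The fibers of $\eta$ are exactly the cosets $RH$. Every compact set $\mathcal C$ with $\mathcal CH=\mathcal C$ therefore satisfies $\mathcal C=\eta^{-1}(\eta(\mathcal C))$, and (16) gives $\nu(\mathcal C)=\nu'(\mathcal C)$. Put

$$
\delta(z)=\int_H\big(e^{-q(T_hz)}-e^{-q'(T_hz)}\big)\,dh.
$$

Because $dR$ is right invariant and $\chi=1$ on $H$, we obtain

$$
\int_{\mathcal C}\delta(T_Rz_0)\,\chi(R)\,dR=0.
$$

Take $\mathcal C=\mathcal C_0H$, where $\mathcal C_0$ is a small compact neighborhood of the identity. If $\delta(z_0)\ne0$, continuity and $H$-invariance would give the integrand a constant nonzero sign. Hence $\delta=0$ on $\Omega$, and then everywhere by continuity. This is (3). ∎

## D Consequences of the characterization

We continue to assume $m\ge n$.

### D.1 Proof of generic rigidity

Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968). If $H$ is finite, (3) therefore gives $Q'=Q_h$ for some $h$. A nonrigid $Q$ must thus admit an infinite compact $H$. Its Lie algebra contains some $X\ne0$ conjugate to a skew-symmetric matrix. By (P1), there is a $u\ne0$ with

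$$
X\Lambda(u,v)+\Lambda(u,v)X^\top=0\qquad\text{for all }v\perp u.
$$

The map $Y\mapsto XY+YX^\top$ has a pair of nonzero imaginary eigenvalues, so its rank is at least two. As $v$ runs over a basis of $u^\perp$, the blocks $\Lambda(u,v)$ are independent linear coordinates of the symmetric matrix $\Lambda$. For fixed $(X,u)$, we therefore have at least $2(m-1)$ independent linear conditions.

Up to scale, $(X,u)$ has at most $r^2+m-2$ parameters. The exceptional precisions thus lie in a semialgebraic set of codimension at least $m-r^2>0$. This set does not depend on $\mu$. ∎

### D.2 Proof of the rank-two theorem

For nonrigidity, apply (12) with $\sigma=1$ to the two signals whose only nonzero entries form the top $2\times2$ block of $B$:

$$
\begin{pmatrix}1+\xi&\xi\\-\xi&1+\xi\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1+\xi&-\xi\\\xi&1+\xi\end{pmatrix}.
$$

Their Gram matrices agree. Both have mean $I$, so a gauge relating the posteriors would have to be the identity. Their covariances differ, so no such gauge exists.

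Now let $m>N_2=288$ and $Q\sim Q'$. By Theorem 3, we may assume equal Gram laws. Lemma 7 with $J=I$ gives $\det\Sigma=\det\Sigma'$.

The same lemma shows that $\mathcal N(a\mu,b\Sigma)$ and $\mathcal N(a\mu',b\Sigma')$ have equal Gram laws, and hence equal $O(2)$-averages. The moment generating function of the first average at $s\in\mathbb R^{w\times2}$ is

$$
\int_{O(2)}\exp\Big(a\,\mathbb E_Q\langle sh,Z\rangle+\frac b2\operatorname{Var}_Q\langle sh,Z\rangle\Big)\,dh .
$$

Varying $a$ and $b$ shows that the pair of mean and variance, viewed as a function of a Haar-random $h$, has the same law for $Q$ and $Q'$. Put $S(s)=\mathbb E_Q\langle s,Z\rangle^2$. Then $S(sh)$ and $S'(sh)$ have the same law for every $s$.

Identify $\mathbb R^{w\times2}$ with $\mathbb C^w$. Write $S(s)=c(s)+\operatorname{Re}C(s)$, where $c$ is a Hermitian form and $C$ is a complex quadratic form. Under a uniform rotation, $S(e^{i\theta}s)$ has the arcsine law with center $c(s)$ and radius $|C(s)|$, which is a point mass if the radius is zero. Under $O(2)$, we obtain the equal mixture of these laws at $s$ and $\bar s$.

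Distinct laws of this kind are linearly independent. In any finite relation, the point masses cancel separately. Among the remaining intervals, consider those with the largest right endpoint $\beta$. Just below $\beta$, their densities are $\pi^{-1}(\beta-y)^{-1/2}(y-\alpha)^{-1/2}$ with distinct left endpoints $\alpha$. Continuing the relation analytically down to the largest $\alpha$ forces its coefficient to vanish.

For every $s$, it follows that

$$
\big(c'(s),|C'(s)|^2\big)\in\Big\{\big(c(s),|C(s)|^2\big),\ \big(c(\bar s),|C(\bar s)|^2\big)\Big\}.
$$

Each alternative defines a real algebraic set, and the two sets cover $\mathbb C^w$. One alternative therefore holds identically. After reflecting $Q'$ if necessary, $c'=c$ and $|C'|=|C|$.

Complex polynomials of equal modulus differ by a constant phase. A rotation of $Q'$ removes this phase and gives $S'=S$. The posteriors now have equal second-moment matrices and equal covariance determinants. By (8), $\operatorname{KL}(Q_R\|P)=\operatorname{KL}(Q'_R\|P)$ for every $R$. Thus $K_{\rm bal}$ is constant on each equivalence class and equals $K_{\rm G}$. ∎

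### D.3 Proof of the envelope

The right sides of (4) and (5) are continuous in $k$. It therefore suffices to take $Q\sim Q'$, set $k=\operatorname{KL}(Q\|P)$, and prove the bounds for $K_{\rm bal}(Q')$. Gauge $Q'$ so that (3), (P1), and (P2) hold, and put $k'=\operatorname{KL}(Q'\|P)$.

**Size of $H$.** Let $j=\dim F$. For $c\in\mathbb R^r\setminus\{0\}$, let $\omega(c)$ be the determinant of the form $u\mapsto c^\top\Lambda(u,u)c$ on $F$. By (P1), $\omega(h^\top c)=\omega(c)$ for $h\in H$.

The ratio $\omega(c)/\|c\|^{2j}$ is the determinant of a $j$-dimensional compression of $\Lambda$. Eigenvalue interlacing and (10) bound the absolute value of its logarithm by $2k+2\sqrt{jk}$. Hence

$$
\|h\|_{\rm op}^2\le\exp\big(4k/j+4\sqrt{k/j}\big)\le1+\varepsilon .
$$

The same bound holds for $h^{-1}$. The squared singular values of $T_h$ thus lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$, and $\Gamma=\int_HT_h^\top T_h\,dh$ satisfies $\|\Gamma-I\|_{\rm op}\le\varepsilon$.

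**Equal entropies.** The positive definite form $z^\top\Gamma z$ is $H$-invariant. By (3), it has the same law under both posteriors, so Lemma 7 gives $\det\Sigma=\det\Sigma'$. Write $S=\mathbb E_Qzz^\top$ and $S'=\mathbb E_{Q'}zz^\top$. Then (8) and $\operatorname{tr}\Gamma S=\operatorname{tr}\Gamma S'$ give

$$
2(k'-k)=\operatorname{tr}(S'-S)=\operatorname{tr}\big((I-\Gamma)(S'-S)\big). \tag{17}
$$

**Proof of (4).** The function $\max_{h\in H}\|T_hz\|^2$ is also $H$-invariant. Therefore

$$
\operatorname{tr}S'\le\mathbb E_{Q'}\max_h\|T_hz\|^2=\mathbb E_Q\max_h\|T_hz\|^2\le(1+\varepsilon)\operatorname{tr}S.
$$

Combining this with (9) and (17) gives $k'\le k+\varepsilon(2k+d)$.

**Proof of (5).** Put $\rho=4rN_r$. By (P2), the nuclear norm of $\Sigma'-\Sigma$ equals its Ky Fan $\rho$-norm. Apply the triangle inequality for that norm to $(\Sigma'-I)-(\Sigma-I)$, use (10), and add the two mean terms. This gives

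$$
\|S'-S\|_*\le2(k+k')+2\sqrt\rho\,\big(\sqrt k+\sqrt{k'}\big).
$$

By (17),

$$
k'-k\le\varepsilon\big(\sqrt k+\sqrt{k'}\big)\big(\sqrt k+\sqrt{k'}+\sqrt\rho\big).
$$

If $k'=0$, there is nothing to prove. Otherwise, divide by $\sqrt k+\sqrt{k'}$ and rearrange to obtain (5). ∎
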